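# ON THE ORDER OF CONVERGENCE OF THE KRASNOSEL'SKIĬ–MANN ITERATION FOR AN INDIVIDUAL NONEXPANSIVE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a nonexpansive self-mapping of a bounded convex subset of a normed space. We determine the order of convergence of the Krasnosel'skiĭ–Mann iteration for this particular $T$, in the worst case over starting points and on the scale of polynomial (more generally, doubling) rates. Suppose that $\sum\alpha_k(1-\alpha_k)=\infty$ and that the relaxation parameters $\alpha_k$ are monotone or stay away from one. Then the order is that of an explicit modulus of $T$. For parameters staying away from one, it depends only on $T$ once time is measured by the partial sums of this series. The Ishikawa, Noor and S-iterations with constant parameters in $(0,1)$ have the same order. No choice of relaxation parameters in $[0,1]$ gives a better order than the constant $1/2$. For faster rates the invariance fails: a rate $e^{-ck}$ for one constant parameter guarantees $e^{-c'\sqrt k}$ for another, and in general no more. We give applications to the proximal point, extragradient and Douglas–Rachford methods.

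2020 *Mathematics subject classification*: primary 47H09; secondary 47H05, 47J26, 65J15.

*Keywords and phrases*: Krasnosel'skiĭ–Mann iteration, order of convergence, nonexpansive mapping, proximal point algorithm, Douglas–Rachford method.

## 1. Introduction

Let $C$ be a nonempty bounded convex subset of a real normed space and let $T:C\to C$ be nonexpansive. A typical $C$ is a ball centred at a fixed point. The Krasnosel'skiĭ–Mann (KM) iteration for the equation $Tu=u$ starts from $x_0\in C$ and sets

$$x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k,\qquad k=0,1,2,\ldots,\tag{1.1}$$

where $\{\alpha_k\}\subset[0,1]$. We write $t_k:=\sum_{j<k}\alpha_j$ and $\sigma_k:=\sum_{j<k}\alpha_j(1-\alpha_j)$, and assume that $\sigma_k\to\infty$.

The rate that holds for all mappings is well understood. Extending work of Baillon and Bruck [2], Cominetti *et al.* [8] proved that $\|x_k-Tx_k\|\le\operatorname{diam}C/\sqrt{\pi\sigma_k}$, and the constant is sharp [6]. Matsushita [15] obtained $o(1/\sqrt{\sigma_k})$ along each orbit in a Hilbert space and applied this to the proximal point algorithm and the Douglas–Rachford method.

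For a given mapping, convergence is often much faster. Better rates have been derived from error bounds [4] and from the structure of convex minimisation [9]. These are sufficient conditions, and some of the results cover only one value of the parameter. For linear $T$, the decay of $\|T^k(I-T)\|$ is described by resolvent estimates [16, 20], and its relation to continuous time is studied in [10]. We know of no corresponding description for nonlinear mappings. There are also many comparisons of (1.1) with other averaging iterations, mostly under contractive assumptions; see [19] and the criticism in [22].

Our aim is to find the order of convergence for an arbitrary given $T$. We measure it by $E_k:=\sup_{x_0\in C}\|x_k-Tx_k\|$ and introduce the modulus

$$\omega(t,s):=\sup_{x\in C}\ \inf\big\{\|y-Ty\|:\ y\in C,\ \|y-T^{\lfloor t\rfloor}x\|\le\sqrt s\,\|x-Tx\|\big\},\tag{1.2}$$

which involves no relaxation parameters. If $\limsup\alpha_k<1$, we prove that, for every $a>0$,

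$$E_k=O(\sigma_k^{-a})\quad\Longleftrightarrow\quad\omega(s,s)=O(s^{-a}).$$

The same holds for little-$o$ and two-sided estimates, for all doubling rates, and for the distance to a nonempty fixed point set. When $\alpha_k$ increases to one, the order is that of $\omega(t_k,\sigma_k+1)$. No assumption on the norm is needed.

On this scale, then, the order is a property of the mapping. It is shared by every stationary averaging iteration that satisfies a necessary aperiodicity condition. It cannot be improved by choosing $\alpha_k\in[0,1]$ with full knowledge of $T$ and $x_0$. Some restriction on the scale is needed: we find the exact loss that a change of constant parameter can cause in exponential and stretched exponential rates.

The proof combines two estimates. A short stretch of the iteration follows the Picard orbit up to an error of the size allowed in (1.2), and a much longer stretch removes the effect of that error.

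In Hilbert spaces, we deduce that the proximal point algorithm inherits every uniform doubling rate of the associated semigroup. For Lipschitz operators it has the same such rates as the extragradient method. For the Douglas–Rachford method, tuning the relaxation in $[0,2]$ cannot improve the order, but we show that changing the step size can.

Section 2 contains the two estimates and a lemma on sequences. The main results are in Section 3. Sections 4 and 5 treat the proximal point algorithm and the Douglas–Rachford method.

## 2. Preliminaries

In Sections 2 and 3, $C$ and $T$ are as in the introduction. Put $r(x):=\|x-Tx\|$ and, if $\operatorname{Fix}(T)\ne\emptyset$, put $d(x):=\operatorname{dist}(x,\operatorname{Fix}(T))$. The letter $g$ denotes either $r$ or $d$. Note that $g(Tx)\le g(x)\le\operatorname{diam}C$.

Call $y\in C$ *admissible* for $(x,t,s)$ if $\|y-T^{\lfloor t\rfloor}x\|\le\sqrt s\,r(x)$. For $t,s\ge0$, define

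$$\omega(t,s):=\sup_{x\in C}\ \inf\{g(y):y\text{ is admissible for }(x,t,s)\},\qquad\Omega(s):=\omega(s,s).$$

If $y$ is admissible for $(x,t,s)$, then $Ty$ is admissible for $(x,t+1,s)$. Hence $\omega$ is nonincreasing in both variables.

A *doubling rate* is a nonincreasing function $\varphi:[1,\infty)\to(0,\infty)$ with $\sup_s\varphi(s)/\varphi(2s)<\infty$. Examples are $s^{-a}(1+\log s)^{-b}$ with $a,b\ge0$. We write $a_k\asymp b_k$ if $a_k=O(b_k)$ and $b_k=O(a_k)$.

*Words* are the formal expressions obtained by finitely many applications of the following rules. Each word $U$ has a *depth* $N_U$, which is a random nonnegative integer.

(i) $I$ is a word, and $N_I=0$.

(ii) If $U$ is a word, so is $TU$, and $N_{TU}$ has the law of $N_U+1$.

(iii) If $U,V$ are words and $\theta\in[0,1]$, then $(1-\theta)U+\theta V$ is a word. The law of its depth is the corresponding mixture of the laws of $N_U$ and $N_V$.

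A word acts as a nonexpansive self-mapping of $C$ that fixes each point of $\operatorname{Fix}(T)$. Substituting $V$ for each $I$ in $U$ gives the composition $UV$, whose depth is the sum of independent copies of $N_U$ and $N_V$. We write $m(U)$ and $v(U)$ for the mean and variance of $N_U$, and $\Delta_U$ for the difference of two independent copies of $N_U$.

A *scheme* is an iteration $x_{k+1}=W_kx_k$ given by a sequence of words. We put

$$t_k:=\sum_{j<k}m(W_j),\qquad\sigma_k:=\sum_{j<k}v(W_j),\qquad E_k:=\sup_{x_0\in C}g(x_k).$$

The scheme is *regular* if $\sigma_k\to\infty$ and there are an integer $L\ge1$ and $\eta\in(0,1]$ such that, for all $k$,

$$N_{W_k}\le L\quad\text{almost surely},\qquad\mathbb P(\Delta_{W_k}=1)\ge\eta\,v(W_k).\tag{2.1}$$

In that case $v(W_k)\le L\,m(W_k)\le L^2$.

**Example 2.1.**

(a) The KM iteration satisfies (2.1) with $L=\eta=1$, and $t_k,\sigma_k$ are as in Section 1.

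(b) A constant sequence $W_k=W$ is regular, with $t_k\asymp\sigma_k\asymp k$, if $N_W$ takes two consecutive values with positive probability. This covers the Ishikawa [12], Noor [17] and S-iterations [1] with constant parameters in $(0,1)$.

(c) The Ishikawa iteration with variable parameters is $W_k=(1-\alpha_k)I+\alpha_kT((1-\beta_k)I+\beta_kT)$. Its depth takes the values $0,1,2$ with probabilities $p_0=1-\alpha_k$, $p_1=\alpha_k(1-\beta_k)$ and $p_2=\alpha_k\beta_k$. Here $\mathbb P(\Delta_{W_k}=1)=p_0p_1+p_1p_2$ and $v(W_k)=p_0p_1+p_1p_2+4p_0p_2$. So (2.1) holds whenever $\sup\beta_k<1$.

An even function $f:\mathbb Z\to[0,\infty)$ is said to *control* $x\in C$ if

$$\|Ux-Vx\|\le\mathbb E f(N_U-N_V)$$

for all words $U,V$, where the two depths are taken independent. In particular, $r(x)\le f(1)$.

**Lemma 2.2.** *Let $x,y\in C$ and let $W$ be a word.*

(a) *The function $n\mapsto2\|x-y\|+|n|\,r(y)$ controls $x$.*

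(b) *If $f$ controls $x$, then it still does after $f(0)$ is replaced by zero.*

(c) *If $f$ controls $x$, then $n\mapsto\mathbb Ef(n+\Delta_W)$ controls $Wx$.*

**Proof.** We first show that an even $f\ge0$ controls $x$ as soon as

$$\|x-TVx\|\le\mathbb Ef(N_V+1)\quad\text{for every word }V.\tag{2.2}$$

Use induction on the total number of rules needed to form the two words being compared. If one of them is a convex combination, apply convexity of the norm. If both begin with $T$, remove it by nonexpansiveness, which leaves the difference of the depths unchanged. The remaining pairs are $(I,I)$, $(I,TV)$ and $(TV,I)$. The first is trivial and the other two are covered by (2.2).

Condition (2.2) is also necessary, and it does not involve $f(0)$. This proves (b).

Since $\|y-TVy\|\le r(y)+\|y-Vy\|$, induction gives $\|y-Vy\|\le m(V)r(y)$ for every word $V$. Thus $\|x-TVx\|\le2\|x-y\|+(m(V)+1)r(y)$, and (a) follows from (2.2). For (c), apply the hypothesis to the words $UW$ and $VW$. □

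**Lemma 2.3.** *Let $x\in C$ and let $U$ be a word. Then*

$$\|Ux-T^{\lfloor m(U)\rfloor}x\|\le\sqrt{v(U)+1}\;r(x).\tag{2.3}$$

*Moreover, if to each $x\in C$ we assign a word $U_x$ with $m(U_x)\le t$ and $v(U_x)\le s$, then*

$$\sup_{x\in C}g(U_xx)\ge\omega(t,s+1).\tag{2.4}$$

**Proof.** Lemma 2.2(a) with $y=x$ gives $\|Ux-T^nx\|\le r(x)\,\mathbb E|N_U-n|$. The Cauchy–Schwarz inequality yields (2.3). It follows that $y=T^{\lfloor t\rfloor-\lfloor m(U_x)\rfloor}U_xx$ is admissible for $(x,t,s+1)$. Since $g(y)\le g(U_xx)$, we obtain (2.4). □

**Lemma 2.4.** *For a regular scheme there is $K\ge1$, depending only on $L$ and $\eta$, such that $r(x_k)\le Kr(x_i)$ for $i\le k$ and, when $\sigma_i<\sigma_k$,*

$$r(x_k)\le Kr(y)+\frac{K\|x_i-y\|}{\sqrt{\sigma_k-\sigma_i}}\qquad(y\in C).\tag{2.5}$$

**Proof.** We may assume that $i=0$. Let $S_0=1$ and $S_j=S_{j-1}+\xi_j$ for $1\le j\le k$, where the $\xi_j$ are independent and $\xi_j$ has the law of $\Delta_{W_{k-j}}$. Let $\tau$ be the first $j$ with $S_j=0$, with $\tau=\infty$ if there is none. Define $f_j(0):=0$ and, for $n\neq0$,

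$$f_0(n):=2\|x_0-y\|+|n|\,r(y),\qquad f_{j+1}(n):=\mathbb Ef_j(n+\Delta_{W_j}).$$

By Lemma 2.2, $f_j$ controls $x_j$. Therefore

$$r(x_k)\le f_k(1)=2\|x_0-y\|\,\mathbb P(\tau>k)+r(y)\,\mathbb E|S_{k\wedge\tau}|.\tag{2.6}$$

The walk may jump over zero, so we bound the last expectation by means of a supermartingale. Put

$$q:=\eta/4,\qquad M:=Lq^{-L},\qquad\psi(n):=|n|+M(1-q^{|n|}).$$

Fix $n\ge1$ and let $D_\ell:=\psi(n+\ell)+\psi(n-\ell)-2\psi(n)$. Then $D_1=-Mq^{n-1}(1-q)^2$. For $\ell\le n$, concavity gives $D_\ell\le0$. For $n<\ell\le L$, we have $D_\ell\le2L+2Mq^n\le4Mq^n$.

The variable $\xi_j$ is symmetric, and $v:=v(W_{k-j})$ equals $\sum_{\ell\ge1}\ell^2\,\mathbb P(\xi_j=\ell)$. Thus $\mathbb P(\xi_j\ge2)\le v/4$, and (2.1) gives

$$\mathbb E\psi(n+\xi_j)-\psi(n)=\sum_{\ell=1}^L\mathbb P(\xi_j=\ell)D_\ell\le Mq^{n-1}v\,\big(q-\eta(1-q)^2\big)\le0.$$

The case $n\le-1$ is symmetric. Hence $\psi(S_{j\wedge\tau})$ is a supermartingale, and

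$$\mathbb E|S_\theta|\le B:=\psi(1)\quad\text{for every stopping time }\theta\le k\wedge\tau.\tag{2.7}$$

To bound $\mathbb P(\tau>k)$, put $a:=\sqrt{\sigma_k}$ and suppose first that $a>L$. Let $\theta$ be the minimum of $k$, $\tau$ and the first $j$ with $|S_j|\ge a$. By (2.7), $\mathbb P(|S_\theta|\ge a)\le B/a$. Also $|S_\theta|\le2a$. Optional stopping for the martingale $S_j^2-\sum_{l\le j}\mathbb E\xi_l^2$ gives

$$2\sigma_k\,\mathbb P(\theta=k)\le\mathbb ES_\theta^2\le2aB.$$

If $\tau>k$, then $\theta=k$ or $|S_\theta|\ge a$. So $\mathbb P(\tau>k)\le2B/a$. If $0<a\le L$, then trivially $\mathbb P(\tau>k)\le L/a$.

Now (2.6) gives (2.5) with $K=4B+2L$. Taking $y=x_0$ in (2.6) gives $r(x_k)\le Kr(x_0)$. □

**Lemma 2.5.** *Let $\{\sigma_k\}$ be a nondecreasing unbounded sequence with bounded increments, let $\{E_k\}$ and $\{w_k\}$ be nonnegative sequences, and let $c\ge1$. Suppose that for every large $k$ there is $h<k$ with $\sigma_h\ge\sigma_k/c$ such that*

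$$E_k\le c\,w_i+c\sqrt{\sigma_i/\sigma_k}\;E_h\quad\text{whenever }c\le\sigma_i\le\sigma_k/c.\tag{2.8}$$

*Let $\varphi$ be a doubling rate.*

(a) *If $w_k=O(\varphi(\sigma_k))$, then $E_k=O(\varphi(\sigma_k))$. The same holds with $o$ in place of $O$.*

(b) *If $E_k\asymp\varphi(\sigma_k)$, then $\liminf w_k/\varphi(\sigma_k)>0$.*

**Proof.** For $b\ge1$, the number $\Lambda(b):=\sup_s\varphi(s)/\varphi(bs)$ is finite. For large $k$, put $e_k:=E_k/\varphi(\sigma_k)$ and $u_k:=w_k/\varphi(\sigma_k)$. Fix $b\ge c$. If $i$ is large and $b\sigma_i\le\sigma_k\le2b\sigma_i$, then (2.8) gives

$$e_k\le c\Lambda(2b)\,u_i+c\Lambda(c)\,b^{-1/2}e_h.\tag{2.9}$$

Because the increments are bounded, every large $k$ has such an $i$, and every large $i$ has such a $k$. Both $i$ and $h$ tend to infinity with $k$.

For (a), choose $b$ so that the coefficient of $e_h$ is at most $1/2$. If $\{u_i\}$ is bounded, then $\{e_k\}$ is bounded by induction. Taking upper limits then gives $\limsup e_k\le2c\Lambda(2b)\limsup u_i$.

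For (b), choose $b$ so large that the last term of (2.9) is eventually at most $\frac12\liminf e_k$. □

**Remark 2.6.** Inequality (2.3) is a version of Chernoff's $\sqrt n$ lemma [7]. For earlier nonlinear versions, including one for (1.1), see [13, 18, 21]. For the KM iteration with $y\in\operatorname{Fix}(T)$, estimate (2.5) is known from [8] with a better constant. The idea of bounding residuals by random walks comes from [2, 8], and transport couplings for general Mann iterations appear in [5].

## 3. Krasnosel'skiĭ–Mann iteration

We state the main theorem for regular schemes. By Example 2.1(a), these include every KM iteration with $\sigma_k\to\infty$.

**Theorem 3.1.** *Let $T$ be a nonexpansive self-mapping of a nonempty bounded convex subset $C$ of a normed space. Let $g=r$, or let $g=d$ with $\operatorname{Fix}(T)\ne\emptyset$. Consider a regular scheme, a doubling rate $\varphi$, and the three relations*

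$$E_k=O(\varphi(\sigma_k)),\qquad E_k=o(\varphi(\sigma_k)),\qquad E_k\asymp\varphi(\sigma_k).\tag{3.1}$$

(i) *If $\Omega(s)=O(\varphi(s))$, then $E_k=O(\varphi(\sigma_k))$. The same holds with $o$ in place of $O$.*

(ii) *If $t_k=O(\sigma_k)$, then the relations (3.1) are equivalent, respectively, to*

$$\Omega(s)=O(\varphi(s)),\qquad\Omega(s)=o(\varphi(s)),\qquad\Omega(s)\asymp\varphi(s)\qquad(s\to\infty).$$

(iii) *Suppose that, for some $Q\ge1$,*

$$t_i/\sigma_i\le Q\,t_k/\sigma_k\quad\text{whenever }i\le k\text{ and }\sigma_i\ge1.\tag{3.2}$$

*Then each relation in (3.1) is equivalent to the same relation with $\omega(t_k,\sigma_k+1)$ in place of $E_k$.*

**Proof.** *Step 1: the lower bound.* Applying (2.4) to the word $W_{k-1}\cdots W_0$ gives

$$E_k\ge\omega(t_k,\sigma_k+1).\tag{3.3}$$

*Step 2: a short block between two long blocks.* Let $h\le j\le l\le k$, $s\ge1$ and $u>0$ satisfy

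$$\sigma_j-\sigma_h\ge u,\qquad\sigma_l-\sigma_j\le s,\qquad\sigma_k-\sigma_l\ge u.$$

Put $m:=t_l-t_j$. We claim that every orbit satisfies

$$g(x_k)\le K\,\omega(m,s)+3K^2\sqrt{s/u}\;g(x_h).\tag{3.4}$$

Given $\varepsilon>0$, choose $y$ admissible for $(x_j,m,s)$ with $g(y)\le\omega(m,s)+\varepsilon$. By (2.3) for the word $W_{l-1}\cdots W_j$,

$$\|x_l-y\|\le(\sqrt{s+1}+\sqrt s)\,r(x_j)\le3\sqrt s\,r(x_j).$$

If $g=r$, apply (2.5) between $l$ and $k$, and use $r(x_j)\le Kr(x_h)$. This gives

$$r(x_k)\le Kr(y)+3K^2\sqrt{s/u}\;r(x_h).$$

If $g=d$, apply (2.5) between $h$ and $j$, taking fixed points as the comparison points. This gives $r(x_j)\le Kd(x_h)/\sqrt u$. Since $d(x_k)$ is nonincreasing,

$$d(x_k)\le d(x_l)\le d(y)+3K\sqrt{s/u}\;d(x_h).$$

Letting $\varepsilon\to0$ proves (3.4).

*Step 3: choosing the blocks.* We verify (2.8) in two cases.

- In case A, the scheme is any regular scheme. Put $Q:=L$, $t_i^*:=\sigma_i$ and $w_i:=\Omega(\sigma_i)$.
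- In case B, (3.2) holds. Put $t_i^*:=t_i$ and $w_i:=\omega(t_i,\sigma_i+1)$.

Let $h,p,q$ be the first indices at which the sequence $\{\sigma_n\}$ reaches $\sigma_k/(16Q)$, $\sigma_k/(8Q)$ and $\sigma_k/2$, respectively. Put $u:=\sigma_k/(32Q)$. The increments of $\{\sigma_n\}$ are at most $L^2$, so for large $k$,

$$\sigma_p-\sigma_h\ge u,\qquad\sigma_k-\sigma_q\ge u,\qquad1\le\sigma_p\le\sigma_q/(2Q).$$

Let $L^2\le\sigma_i\le\sigma_k/(8Q)$. Then $i<q$, and we claim that

$$t_q-t_p\ge\frac{t_i^*\,\sigma_q}{2Q\sigma_i}.\tag{3.5}$$

In case A, this holds because $t_q-t_p\ge(\sigma_q-\sigma_p)/L\ge\sigma_q/(2L)$. In case B, (3.2) gives both $t_p\le t_q/2$ and $t_q\ge t_i\sigma_q/(Q\sigma_i)$.

Divide the steps $p,\ldots,q-1$ into consecutive blocks, closing a block as soon as its total variance reaches $4Q\sigma_i$. The last block may be incomplete. Each block has variance at most $s:=(4Q+1)\sigma_i$. Since $\sigma_q\ge4Q\sigma_i$, the number of blocks is at most

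$$\frac{\sigma_q}{4Q\sigma_i}+1\le\frac{\sigma_q}{2Q\sigma_i}.$$

By (3.5), some block, consisting of the steps $j,\ldots,l-1$, has mean $m\ge t_i^*$. As $s\ge\sigma_i+1$, monotonicity gives $\omega(m,s)\le w_i$. Taking the supremum over $x_0$ in (3.4), we obtain

$$E_k\le Kw_i+3K^2\sqrt{32Q(4Q+1)}\,\sqrt{\sigma_i/\sigma_k}\;E_h.$$

Thus the hypothesis of Lemma 2.5 holds for a sufficiently large $c$.

*Step 4: conclusion.* Part (i) is Lemma 2.5(a) in case A. Part (iii) follows from Lemma 2.5 in case B together with (3.3).

If $t_k=O(\sigma_k)$, then (3.3) gives $E_k\ge\Omega(b\sigma_k)$ for some constant $b\ge1$ and all large $k$. Recall that $\Omega$ is nonincreasing, $\varphi$ is doubling and $\sigma_{k+1}/\sigma_k\to1$. Hence an $O$ or $o$ estimate for $E_k$ passes to $\Omega$, and a lower estimate for $\Omega$ passes to $E_k$. The opposite implications follow from Lemma 2.5 in case A. This proves (ii). □

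**Remark 3.2.**

(a) For the KM iteration, (ii) applies when $\limsup\alpha_k<1$. Condition (3.2) holds in that case, because $t_k\ge\sigma_k$. It also holds when $\{\alpha_k\}$ is nondecreasing, because $\sigma_k/t_k$ is then nonincreasing. So (iii) covers all monotone parameters with $\sigma_k\to\infty$.

(b) For $g=r$, we always have $\Omega(s)\le\operatorname{diam}C/\sqrt s$. Indeed, if $\sqrt s\,r(x)\ge\operatorname{diam}C$, then every point is admissible, and it is well known that $\inf_Cr=0$. Otherwise take $y=T^{\lfloor s\rfloor}x$. So (i) extends the rate $O(1/\sqrt{\sigma_k})$ of [8] to all regular schemes.

(c) Suppose that $d\le c\,r^\gamma$ on $C$, where $0<\gamma<1$. Either some fixed point is admissible for $(x,s,s)$, or $\sqrt s\,r(x)\le d(x)\le c\,r(x)^\gamma$. Hence the residual is $O(\sigma_k^{-1/(2-2\gamma)})$ and the distance is $O(\sigma_k^{-\gamma/(2-2\gamma)})$. Rates of this kind were proved in Hilbert spaces in [4].

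(d) If $C$ is complete and $d(x_k)\to0$, then $\{x_k\}$ converges to a fixed point $x^*$, and $d(x_k)\le\|x_k-x^*\|\le2d(x_k)$. So the case $g=d$ describes the convergence of the iterates themselves.

(e) The supremum over $x_0$ cannot be dropped. On $[-1,1]$, let $Tx=-x$ for $x\le0$ and $Tx=x-x^2/2$ for $x\ge0$. From $x_0=-1$, the parameter $1/2$ reaches the fixed point in one step, while the parameter $3/4$ gives $x_k\asymp1/k$.

We can now classify the stationary iterations. Call a word $W$ *aperiodic* if the differences of the possible values of $N_W$ have greatest common divisor one.

**Corollary 3.3.** *Let $C,T,g,\varphi$ be as in Theorem 3.1, let $W$ be an aperiodic word and let $E_k=\sup_{x\in C}g(W^kx)$. Then $E_k=O(\varphi(k))$ if and only if $\Omega(s)=O(\varphi(s))$, and likewise for $o$ and $\asymp$. For every word that is not aperiodic, this fails for some rotation of a disc.*

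**Proof.** Write $1=\sum_{j=1}^q(a_j-b_j)$, where $a_j,b_j$ are possible values of $N_W$. Then the depth of $W^q$ takes two consecutive values with positive probability. By Example 2.1(b), Theorem 3.1(ii) applies to $\{E_{qk}\}$. Since $W(C)\subset C$, the sequence $\{E_k\}$ is nonincreasing, and the first assertion follows.

If $W$ is not aperiodic, all values of $N_W$ are congruent modulo some $n\ge2$. Let $T$ be the rotation of the unit disc through $2\pi/n$. Then $W$ acts as a rotation, so $E_k$ is a positive constant. However, $\Omega(s)=0$ for large $s$, because $y=0$ is then always admissible. □

The next corollary compares a regular scheme with competitors that may depend on the starting point.

**Corollary 3.4.** *Let $C,T,g,\varphi$ be as in Theorem 3.1 and let $b>0$. For each $x\in C$ and $k\ge1$, let $U_{x,k}$ be a word whose depth has mean and variance at most $bk$. If $\sup_xg(U_{x,k}x)=O(\varphi(k))$, then every regular scheme satisfies $E_k=O(\varphi(\sigma_k))$. The same holds with $o$ in place of $O$.*

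**Proof.** By (2.4), $\Omega(bk+1)\le\sup_xg(U_{x,k}x)$. Apply Theorem 3.1(i). □

**Remark 3.5.** The word $U_{x,k}$ may consist of $k$ steps of (1.1) with the best parameters in $[0,1]$ for the given $T$, $x$ and $k$. So neither the Picard iteration nor any line search over $[0,1]$ has a uniform doubling rate that $\alpha_k\equiv1/2$ lacks. To obtain such a rate on even one mapping, an averaging method of mean depth $O(k)$ needs a variance that is not $O(k)$. Halpern's iteration $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$, for instance, has depth uniformly distributed on $\{0,\ldots,k\}$ after $k$ steps.

We finish this section with faster rates. Write $E_k^\alpha$ for $E_k$ when (1.1) is run with the constant parameter $\alpha$.

**Theorem 3.6.** *Let $\alpha,\beta\in(0,1)$ be distinct and let $0<p\le1$.*

(i) *Let $C,T,g$ be as in Theorem 3.1. If $E_k^\beta=O(\exp(-ck^p))$ for some $c>0$, then $E_k^\alpha=O(\exp(-c'k^{p/(1+p)}))$ for some $c'>0$.*

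(ii) *There are a bounded closed convex subset $C$ of a Banach space, a nonexpansive $T:C\to C$ with a unique fixed point, and $c,c'>0$ such that, for both choices of $g$ and all large $k$,*

$$E_k^\beta\le\exp(-ck^p)\quad\text{and}\quad E_k^\alpha\ge\exp(-c'k^{p/(1+p)}).$$

**Proof.** (i) By (3.3), $\Omega(k+1)\le E_k^\beta$. For the parameter $\alpha$, apply (3.4) with $s=n$ to three blocks of $bn$, $n$ and $bn$ steps. Choose the integer $b$ so that $3K^2\le\frac12\sqrt{b\alpha(1-\alpha)}$. Then

$$g(x_{(2b+1)n})\le K\Omega(\alpha n)+\tfrac12g(x_0).$$

Iterating this inequality gives

$$E_k^\alpha\le2K\Omega(\alpha n)+2^{-\lfloor k/((2b+1)n)\rfloor}\operatorname{diam}C.$$

Now take $n=\lceil k^{1/(1+p)}\rceil$.

(ii) We construct two slow coordinates whose moduli stay equal under the parameter $\alpha$ but separate under $\beta$. Further coordinates remember any separation and use it to extinguish the slow ones.

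*The components.* For large $n$, let $\lambda:=(1-1/n)e^{\mathrm i/\sqrt n}$ and define $\mu\in(0,1-1/n]$ by $1-\alpha+\alpha\mu=|1-\alpha+\alpha\lambda|$. For $\theta\in(0,1)$,

$$|1-\theta+\theta\lambda|=1-\frac{\theta(3-\theta)}{2n}+o(1/n).$$

Hence

$$a_n:=|1-\beta+\beta\lambda|^n\to e^{-\beta(3-\beta)/2},\qquad b_n:=(1-\beta+\beta\mu)^n\to e^{-\beta(3-\alpha)/2}.$$

Choose $\delta\in(0,1)$ and $n_0$ so that $|a_n-b_n|>6\delta$ and $1-\alpha+\alpha\mu\ge e^{-2/n}$ for $n\ge n_0$.

Put $J:=\lceil n/(\beta^2\delta)\rceil$ and give $X_n:=\mathbb C^2\times\mathbb R^{J+1}$ the maximum norm. For $x=(z,w,u_0,\ldots,u_J)$ with all $u_j\ge0$, set

$$\rho:=\max\{|z|,|w|\},\qquad e:=\max\big\{\tfrac12\big||z|-|w|\big|,\ \min\{u_J,\rho\}\big\}.$$

Note that $e\le\rho$. Let $\Gamma(z,\tau):=\max\{|z|-\tau,0\}\,z/|z|$, with $\Gamma(0,\tau):=0$. Define

$$T_nx:=\big(\Gamma(\lambda z,u_J/n),\ \Gamma(\mu w,u_J/n),\ e,\ \max\{u_0,e\},\ldots,\max\{u_{J-1},e\}\big).$$

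We have $|\Gamma(z,\tau)-\Gamma(z',\tau')|\le|z-z'|+|\tau-\tau'|$ and $|\lambda|,\mu\le1-1/n$. Also $e$ is a $1$-Lipschitz function of $x$. So $T_n$ is nonexpansive. Its only fixed point is $0$.

*The parameter $\alpha$.* Start from $z_0=w_0>0$ and $u_0=\cdots=u_J=0$. Then $|z_k|=|w_k|$ and all $u_j$ remain zero. Therefore

$$\|x_k\|\ge w_0e^{-2k/n},\qquad\|x_k-T_nx_k\|\ge n^{-1}w_0e^{-2k/n}.\tag{3.6}$$

*The parameter $\beta$.* Take any starting point. Write $\rho_k,e_k,H_k$ for the values of $\rho,e,u_J$ at $x_k$. The sequence $\{\rho_k\}$ is nonincreasing.

We claim that $e_k\ge\delta\rho_k$ for some $k\le n$. If not, then $\rho_0>0$, and for all $k\le n$ we have $H_k<\delta\rho_0$ and $\big||z_k|-|w_k|\big|<2\delta\rho_0$. Since $|\Gamma(z,\tau)-z|\le\tau$, the numbers $|z_n|$ and $|w_n|$ are within $\delta\rho_0$ of $a_n|z_0|$ and $b_n|w_0|$, respectively. Thus

$$|a_n-b_n|\rho_0\le\big|a_n|z_0|-b_n|w_0|\big|+\big||z_0|-|w_0|\big|\le6\delta\rho_0,$$

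which is a contradiction.

Fix such a $k$. At time $k+1$, every $u_j$ is at least $\beta\delta\rho_k$. By induction, at time $k+1+i$ this remains true for $i\le j\le J$. So $H_l\ge\beta\delta\rho_k$ for $k+1\le l\le k+1+J$. For these $l$, the inequality $\rho_l>H_l/n$ implies that

$$\rho_{l+1}\le\rho_l-\beta H_l/n\le\rho_l-\beta^2\delta\rho_k/n.$$

By the choice of $J$, the inequality $\rho_l>H_l/n$ cannot hold for all of them. Hence $\rho_l\le H_l/n$ for some $l\le n+J+1$.

When $\rho_l\le H_l/n$, the first two coordinates of $T_nx_l$ vanish. Then $\rho_{l+1}=(1-\beta)\rho_l$ and $H_{l+1}\ge(1-\beta)H_l$, so the inequality persists. At such points, the convex function $\Phi(x):=\rho+\sum_j4^{-j-1}u_j$ satisfies $\Phi(T_nx)\le\Phi(x)/3$, because $e\le\rho$. From then on, each step multiplies $\Phi$ by at most $1-2\beta/3$.

Now $4^{-J-1}\|x\|\le\Phi(x)\le2\|x\|$ and $J=O(n)$. So there is $c_0\ge1$, independent of $n$, such that

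$$\|x_k\|\le e^{-k/c_0}\|x_0\|\qquad(k\ge c_0n).\tag{3.7}$$

*Assembling the components.* In the $\ell^\infty$-sum of the spaces $X_n$, $n\ge n_0$, let $C$ be the product of the sets

$$\{x\in X_n:\ \|x\|\le\exp(-n^p),\ u_0,\ldots,u_J\ge0\}.$$

Let $T$ act as $T_n$ on the $n$th factor. Use (3.7) for $n\le k/c_0$, and the size of the factor for $n>k/c_0$. This gives $E_k^\beta\le2\exp(-(k/c_0)^p)$ for $k\ge c_0$. By (3.6),

$$E_k^\alpha\ge n^{-1}\exp(-n^p-2k/n)\qquad(n\ge n_0).$$

The choice $n=\lceil k^{1/(1+p)}\rceil$ completes the proof. □

## 4. Proximal point algorithm

Let $A$ be a maximal monotone operator on a real Hilbert space $H$, and let $C$ be a closed ball centred at a zero of $A$. For $\lambda>0$, write $J_\lambda:=(I+\lambda A)^{-1}$ and $R_\lambda:=2J_\lambda-I$. Both are nonexpansive and map $C$ into itself. The relaxed proximal point algorithm is

$$x_{k+1}=(1-\beta_k)x_k+\beta_kJ_\lambda x_k,\qquad\{\beta_k\}\subset[0,2].\tag{4.1}$$

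This is (1.1) with $T=R_\lambda$ and $\alpha_k=\beta_k/2$. Accordingly, we put

$$\sigma_k:=\sum_{j<k}\frac{\beta_j}2\Big(1-\frac{\beta_j}2\Big),\qquad P_k:=\sup_{x_0\in C}\|x_k-J_\lambda x_k\|.$$

Let $A^0x$ be the element of least norm in $Ax$, and let $S(t)$ be the semigroup generated by $-A$. We use the standard inequalities

$$\lambda\|A^0J_\lambda x\|\le\|x-J_\lambda x\|\quad(x\in H),\qquad\|y-J_\lambda y\|\le\lambda\|A^0y\|\quad(y\in D(A)).\tag{4.2}$$

We also use Kobayashi's inequalities [13]; see [18, Proposition 14 and Corollary 17]. For $z\in D(A)$, they state that

$$\begin{aligned}\|J_\lambda^nz-J_\mu^mz\|&\le\|A^0z\|\sqrt{(n\lambda-m\mu)^2+n\lambda^2+m\mu^2},\\ \|J_\lambda^nz-S(n\lambda)z\|&\le\lambda\sqrt n\,\|A^0z\|.\end{aligned}\tag{4.3}$$

**Theorem 4.1.** *For a doubling rate $\varphi$, the following are equivalent.*

(a) *$P_k=O(\varphi(\sigma_k))$ for some $\lambda>0$ and some $\{\beta_k\}\subset[0,2]$ with $\sigma_k\to\infty$ and $\limsup\beta_k<2$.*

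(b) *$P_k=O(\varphi(\sigma_k))$ for every $\lambda>0$ and every $\{\beta_k\}\subset[0,2]$ with $\sigma_k\to\infty$.*

*Both hold if*

$$\sup_{z\in C\cap D(A)}\|A^0S(t)z\|=O(\varphi(t)).\tag{4.4}$$

**Proof.** Clearly (b) implies (a). Suppose that (a) holds with step size $\mu$. By Theorem 3.1(ii) for $R_\mu$, the estimate also holds with $\beta_k\equiv1$. Then (4.2) gives $\sup_{z\in C}\|A^0J_\mu^mz\|=O(\varphi(m))$.

Fix $\lambda>0$. Given $x\in C$ and $n\ge1$, put $z:=J_\lambda x$. Under (a), let $y:=J_\mu^mz$ with $m=\lceil n\lambda/\mu\rceil$. Under (4.4), let $y:=S(n\lambda)z$. In both cases $y\in C$. By (4.2) and (4.3), there is a constant $c$ such that, for all large $n$ and all $x\in C$,

$$\|y-J_\lambda^{n+1}x\|\le\sqrt{cn}\,\|x-J_\lambda x\|,\qquad\|y-J_\lambda y\|\le c\,\varphi(n).$$

So the residual modulus of the mapping $J_\lambda$ satisfies $\omega(n+1,cn)\le c\,\varphi(n)$, and hence $\Omega(s)=O(\varphi(s))$.

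By Theorem 3.1(i), the iterates of $\frac12I+\frac12J_\lambda=\frac34I+\frac14R_\lambda$ have residual $O(\varphi(k))$, uniformly on $C$. Parts (ii) and (i) of Theorem 3.1, applied to $R_\lambda$, now give (b). □

**Corollary 4.2.** *Suppose that $0\in A(0)$ and that $A(cx)=c^qA(x)$ for all $c>0$ and $x\in H$, where $q>0$ and $q\ne1$. If $\sigma_k\to\infty$, then (4.1) satisfies $\|x_k-J_\lambda x_k\|=O(1/\sigma_k)$, uniformly for $x_0$ in bounded sets.*

**Proof.** For such operators, Bénilan and Crandall [3] proved that

$$\|A^0S(t)z\|\le\frac{2\|z\|}{|q-1|\,t}\qquad(z\in D(A),\ t>0).$$

So (4.4) holds with $\varphi(t)=1/t$ on every ball centred at zero. □

The extragradient method [14] is not given by a word, but Lemma 2.5 applies to it as well.

**Theorem 4.3.** *Suppose that $A:H\to H$ is also $\ell$-Lipschitz and that $\kappa:=\lambda\ell\in(0,1)$. Let*

$$x_{k+1}=x_k-\lambda A(x_k-\lambda Ax_k),\qquad G_k:=\sup_{x_0\in C}\|Ax_k\|.$$

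*For a doubling rate $\varphi$, we have $G_k=O(\varphi(k))$ if and only if conditions (a) and (b) of Theorem 4.1 hold.*

**Proof.** Put $a_k:=Ax_k$ and $a_k':=A(x_k-\lambda a_k)$. The Lipschitz condition gives $\|a_k'-a_k\|\le\kappa\|a_k\|$ and $\|a_{k+1}-a_k'\|\le\kappa\|a_k'-a_k\|$. Monotonicity gives $\langle a_{k+1}-a_k,a_k'\rangle\le0$. Hence

$$\|a_{k+1}\|^2-\|a_k\|^2=\|a_{k+1}-a_k'\|^2-\|a_k-a_k'\|^2+2\langle a_{k+1}-a_k,a_k'\rangle\le0.$$

This monotonicity of the residual is known; see [11].

Let $y_{k+1}=J_\lambda y_k$ and $b_k:=Ay_{k+1}$. By (4.2), $\|Ay_k\|$ is also nonincreasing. Monotonicity of $A$ at the points $x_k-\lambda a_k$ and $y_{k+1}$ yields

$$\begin{aligned}\|x_{k+1}-y_{k+1}\|^2-\|x_k-y_k\|^2&=-2\lambda\langle a_k'-b_k,x_{k+1}-y_{k+1}\rangle-\lambda^2\|a_k'-b_k\|^2\\&\le\lambda^2\big(2\langle a_k'-b_k,a_k'-a_k\rangle-\|a_k'-b_k\|^2\big)\\&\le\lambda^2\big(\kappa^2\|a_k\|^2-\|a_k-b_k\|^2\big).\end{aligned}$$

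Taking $y_0$ to be the centre of $C$ shows that the extragradient iterates stay in $C$. Taking $y_0=x_0$ and summing gives $\sum_{j<n}\|a_j-b_j\|^2\le\kappa^2\sum_{j<n}\|a_j\|^2$. Therefore

$$(1-\kappa)^2\sum_{j<n}\|a_j\|^2\le\sum_{j<n}\|b_j\|^2\le4\sum_{j<n}\|a_j\|^2.\tag{4.5}$$

Let $F_k:=\sup_{y_0\in C}\|Ay_k\|$. Bound $\|b_j\|$ by $\|Ax_0\|$ for $j<i$ and by $F_i$ for $j\ge i$. The first inequality in (4.5) then gives

$$(1-\kappa)\|Ax_n\|\le F_i+\sqrt{i/n}\,\|Ax_0\|.$$

Apply this with starting point $x_h$, where $h=\lfloor k/2\rfloor$, and with $n=k-h$. We obtain $G_k\le cF_i+c\sqrt{i/k}\,G_h$ for a constant $c$. In the same way, the second inequality in (4.5) gives $F_k\le cG_i+c\sqrt{i/k}\,F_h$.

By Lemma 2.5 with $\sigma_k=k$, we have $G_k=O(\varphi(k))$ if and only if $F_k=O(\varphi(k))$. Finally, $\lambda F_{k+1}=P_k$ when $\beta_k\equiv1$. □

**Remark 4.4.** The rate $o(1/\sqrt{\sigma_k})$ in [15, Theorem 4.2] holds for every $A$ with a zero. Theorem 4.1 turns any better uniform doubling rate for a particular $A$, proved in continuous time or for one constant relaxation in $(0,2)$, into a rate for all the iterations (4.1) with $\sigma_k\to\infty$. Corollary 4.2 does not require $A$ to be a subdifferential.

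## 5. Douglas–Rachford method

Let $A$ and $B$ be maximal monotone operators on $H$ such that $A+B$ has a zero. Fix $\lambda>0$, and write $J_{\lambda A},R_{\lambda A}$ and $J_{\lambda B},R_{\lambda B}$ for the resolvents and their reflections. Let $C$ be a closed ball centred at a fixed point of $T:=R_{\lambda B}R_{\lambda A}$. The Douglas–Rachford (DR) method is

$$x_{k+1}=x_k+\gamma_k(J_{\lambda B}R_{\lambda A}x_k-J_{\lambda A}x_k),\qquad\{\gamma_k\}\subset[0,2].\tag{5.1}$$

This is (1.1) with $\alpha_k=\gamma_k/2$, and we define $\sigma_k$ accordingly. The choice $\gamma_k\equiv2$ is the Peaceman–Rachford method. As in [15], we measure progress by $\|J_{\lambda A}x_k-J_{\lambda B}R_{\lambda A}x_k\|=r(x_k)/2$. Let $D_k$ be the supremum of this quantity over $x_0\in C$.

**Theorem 5.1.** *Let $\varphi$ be a doubling rate. Suppose that relaxation parameters in $[0,2]$ can be chosen, separately for each $x_0\in C$, so that $D_k=O(\varphi(k))$. Then, for the same $\lambda$, every sequence $\{\gamma_k\}\subset[0,2]$ with $\sigma_k\to\infty$ gives $D_k=O(\varphi(\sigma_k))$. The same holds with $o$ in place of $O$.*

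**Proof.** Any $k$ steps of (5.1) form a word whose depth has mean and variance at most $k$. Apply Corollary 3.4. □

**Corollary 5.2.** *Let $A$ be the gradient of a differentiable convex function on $H$, and suppose that $A$ is $\ell$-Lipschitz. Let $B$ be the subdifferential of a proper lower semicontinuous convex function. If $\lambda\ell\le1$, then $D_k=O(1/\sigma_k)$ for every $\{\gamma_k\}\subset[0,2]$ with $\sigma_k\to\infty$.*

**Proof.** Let $x^*$ be the centre of $C$. Under these assumptions and for $\gamma_k\equiv1$, Davis and Yin [9, Theorem 3.3] proved that

$$\|x_{k+1}-x_k\|\le c\,\|J_{\lambda A}x_0-J_{\lambda A}x^*\|/k,$$

where $c$ depends only on $\lambda\ell$. So Theorem 5.1 applies with $\varphi(s)=1/s$. □

In contrast with Theorem 4.1, the step size in Theorem 5.1 must be kept fixed.

**Theorem 5.3.** *There are bounded linear monotone operators $A,B$ on a Hilbert space with the following property. Let $C$ be the unit ball, and suppose that $\sigma_k\to\infty$ and $\limsup\gamma_k<2$. Then $D_k\asymp1/\sqrt{\sigma_k}$ for $\lambda=1$, whereas $D_k=O(1/\sigma_k)$ for every $\lambda\ne1$.*

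**Proof.** On $\mathbb C^2$, regarded as a real Hilbert space, let

$$Z:=\begin{pmatrix}0&0\\0&\mathrm i\end{pmatrix},\qquad N:=\begin{pmatrix}1+\mathrm i&1\\1&1+2\mathrm i\end{pmatrix}.$$

Then $Z$ is skew and $\operatorname{Re}\langle Nz,z\rangle=|z_1+z_2|^2$. On the $n$th summand of $\ell^2(\mathbb C^2)$, let $A:=Z$ and $B:=-Z+\varepsilon N$, where $\varepsilon=1/n$.

By Theorem 3.1(ii), it suffices to treat $\gamma_k\equiv1$. The iteration operator is then $V=I-\lambda J_{\lambda B}(A+B)J_{\lambda A}$, and $D_k=\|(I-V)V^k\|$. On the $n$th summand, $V$ equals $V_\varepsilon=I-\varepsilon Y_\varepsilon$, where

$$Y_\varepsilon:=\lambda(I-\lambda Z+\lambda\varepsilon N)^{-1}N(I+\lambda Z)^{-1}.$$

The matrix $Y_0$ is similar to $\lambda M^{-1}N$, where $M:=\operatorname{diag}(1,1+\lambda^2)$.

Let $\lambda=1$. The eigenvalues of $M^{-1}N$ are $\mathrm i$ and $\mathrm i+3/2$, and both are simple. So $V_\varepsilon$ has an eigenvalue $\zeta=1-\mathrm i\varepsilon+O(\varepsilon^2)$. With $n=\lceil\sqrt k\,\rceil$, we obtain $D_k\ge|1-\zeta||\zeta|^k\ge c/\sqrt k$ for some $c>0$ and all large $k$. The matching upper bound is Remark 3.2(b).

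Let $\lambda\neq1$. If $\lambda Nz=\nu Mz$ with $z\ne0$, then

$$(\operatorname{Re}\nu)\langle Mz,z\rangle=\lambda|z_1+z_2|^2.$$

If $z_1+z_2=0$, the eigenvalue equations become $\nu=\mathrm i\lambda$ and $\nu(1+\lambda^2)=2\mathrm i\lambda$, which force $\lambda=1$. So both eigenvalues of $Y_0$ have positive real part.

By Lyapunov's theorem, $Y_0$ is strongly monotone for some inner product on $\mathbb C^2$. In the associated norm, $\|V_\varepsilon\|\le1-c\varepsilon$ for some $c>0$ and all small $\varepsilon$. Each of the finitely many remaining $V_\varepsilon$ is firmly nonexpansive and has no nonzero fixed point, since $N$ is invertible. Its spectral radius is therefore less than one. Thus there are $c_1,c_2>0$ such that

$$D_k\le\sup_{\varepsilon>0}c_1\varepsilon e^{-c_2\varepsilon k}=O(1/k).\qquad\square$$

**Remark 5.4.**

(a) The rate $O(1/k)$ in [9, Theorem 3.3] is proved there for $\gamma_k\equiv1$. For the problems in Corollary 5.2, we obtain $O(1/\sigma_k)$ for all the relaxation sequences allowed in [15, Theorem 5.3], where the general rate is $o(1/\sqrt{\sigma_k})$.

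(b) The normalisation $\lambda=1$ in [15] loses nothing for estimates that hold for all operators. By Theorem 4.1, it does not affect the uniform doubling rates of the proximal point algorithm on an individual problem either. Theorem 5.3 shows that it can affect those of the DR method.

## References

[1] R. P. Agarwal, D. O'Regan and D. R. Sahu, 'Iterative construction of fixed points of nearly asymptotically nonexpansive mappings', *J. Nonlinear Convex Anal.* **8** (2007), 61–79.

[2] J.-B. Baillon and R. E. Bruck, 'The rate of asymptotic regularity is $O(1/\sqrt n)$', in: *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type* (Dekker, New York, 1996), 51–81.

[3] Ph. Bénilan and M. G. Crandall, 'Regularizing effects of homogeneous evolution equations', in: *Contributions to Analysis and Geometry* (Johns Hopkins University Press, Baltimore, 1981), 23–39.

[4] J. M. Borwein, G. Li and M. K. Tam, 'Convergence rate analysis for averaged fixed point iterations in common fixed point problems', *SIAM J. Optim.* **27** (2017), 1–33.

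[5] M. Bravo, T. Champion and R. Cominetti, 'Universal bounds for fixed point iterations via optimal transport metrics', *Appl. Set-Valued Anal. Optim.* **4** (2022), 293–310.

[6] M. Bravo and R. Cominetti, 'Sharp convergence rates for averaged nonexpansive maps', *Israel J. Math.* **227** (2018), 163–188.

[7] P. R. Chernoff, 'Note on product formulas for operator semigroups', *J. Funct. Anal.* **2** (1968), 238–242.

[8] R. Cominetti, J. A. Soto and J. Vaisman, 'On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis', *Israel J. Math.* **199** (2014), 757–772.

[9] D. Davis and W. Yin, 'Faster convergence rates of relaxed Peaceman–Rachford and ADMM under regularity assumptions', *Math. Oper. Res.* **42** (2017), 783–805. Numbering as in arXiv:1407.5210.

[10] N. Dungey, 'On time regularity and related conditions for power-bounded operators', *Proc. Lond. Math. Soc.* **97** (2008), 97–116.

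[11] E. Gorbunov, N. Loizou and G. Gidel, 'Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity', *Proc. Mach. Learn. Res.* **151** (2022), 366–402.

[12] S. Ishikawa, 'Fixed points by a new iteration method', *Proc. Amer. Math. Soc.* **44** (1974), 147–150.

[13] Y. Kobayashi, 'Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups', *J. Math. Soc. Japan* **27** (1975), 640–665.

[14] G. M. Korpelevich, 'The extragradient method for finding saddle points and other problems', *Ekonom. i Mat. Metody* **12** (1976), 747–756.

[15] S. Matsushita, 'On the convergence rate of the Krasnosel'skiĭ–Mann iteration', *Bull. Aust. Math. Soc.* **96** (2017), 162–170.

[16] A. C. S. Ng and D. Seifert, 'Optimal rates of decay in the Katznelson–Tzafriri theorem for operators on Hilbert spaces', *J. Funct. Anal.* **279** (2020), Article 108799.

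[17] M. A. Noor, 'New approximation schemes for general variational inequalities', *J. Math. Anal. Appl.* **251** (2000), 217–229.

[18] J. Peypouquet and S. Sorin, 'Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time', *J. Convex Anal.* **17** (2010), 1113–1163. Numbering as in arXiv:0905.1270.

[19] B. E. Rhoades and Z. Xue, 'Comparison of the rate of convergence among Picard, Mann, Ishikawa, and Noor iterations applied to quasicontractive maps', *Fixed Point Theory Appl.* **2010** (2010), Article 169062.

[20] D. Seifert, 'Rates of decay in the classical Katznelson–Tzafriri theorem', *J. Anal. Math.* **130** (2016), 329–354.

[21] G. Vigeral, 'Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces', *ESAIM Control Optim. Calc. Var.* **16** (2010), 809–832.

[22] C. Zălinescu, 'On Berinde's method for comparing iterative processes', arXiv:1812.00958.
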